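\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Gd}{\mathcal G_{\rm dec}}
\newcommand{\Gn}{\mathcal G_{\rm norm}}
\newcommand{\Pm}{\Pi^{\rm mono}_K}
\newcommand{\Pa}{\Pi^{\rm all}_K}

\begin{document}
\title{Optimal Weakly Monotone Procedures for Large Multiple Testing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple testing procedure is weakly monotone if lowering the $p$-values never removes a rejection. Most powerful procedures of this kind have been found for two hypotheses, and the general cost of the requirement has been unknown. We solve the problem as the number of independent hypotheses grows, for strong control of the false discovery rate (FDR) and of the family-wise error rate (FWER) over complex alternatives. No symmetry or stepwise form is assumed. Using the theory of sharp thresholds, we prove an inequality that limits how random the number of rejections of such a procedure can be. The inequality is attained by Benjamini--Hochberg (BH) and Bonferroni procedures whose level is a function of the \emph{largest} $p$-value. The optimal power is therefore the value of a problem over functions of one variable. For sparse normal means with FDR level $\alpha\le 1/e$, the best weakly monotone procedure finds exactly a fraction $e^{-1/(e\alpha)}$ of the signals that BH misses, against a fraction $\alpha$ without monotonicity. For FWER control at level $0.05$, a rule with no tuning parameters has asymptotically at least 94\% of the optimal power, for every fixed normal shift and null proportion.
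\end{abstract}

\section{Introduction}

A study that tests many hypotheses should make as many true discoveries as its error guarantee allows. Let $R$ be the number of rejections among $K$ hypotheses, and $V$ the number of false ones. The two standard guarantees bound
\[
\text{FWER}=\PP(V>0)\qquad\text{or}\qquad \text{FDR}=\E\{V/\max(R,1)\}
\]
by $\alpha$, in every configuration of true and false nulls. Rosset, Heller, Painsky and Aharoni (2022) maximized power over all decision rules with such a guarantee. Their solutions are much more powerful than the usual procedures, but can make fewer rejections when the $p$-values become smaller. They therefore added the requirement of \emph{weak monotonicity}, which forbids this. In two examples with $K=2$ it cost almost no power, and they left open whether the loss can be larger elsewhere. Karmakar, Heller and Rosset (2025) adopt weak monotonicity as a basic requirement for FWER control, and propose a heuristic for $K>2$, where the optimum is not known.

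The requirement matters most when $K$ is large, since the unrestricted optimum is then often a lottery. With small probability it rejects a very large number of hypotheses, and otherwise it rejects almost none (Heller and Rosset, 2021; Nie and Wu, 2023). A deterministic procedure can run this lottery by using the data as a coin. One might expect weak monotonicity to rule this out, because a monotone coin can be made to land on ``reject'' by adding weak signals. This is not quite so. Consider the rule
\begin{equation}\label{eq:example}
\text{reject all hypotheses if the largest $p$-value is at most } 1-\frac1{e\alpha K},\text{ and none otherwise.}
\end{equation}
If $xK$ nulls are true and the $p$-values are independent, its FDR is at most $xe^{-x/(e\alpha)}\le\alpha$. The rule is thus valid and weakly monotone, and its power is asymptotically at least $e^{-1/(e\alpha)}$ however weak the signals are.

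Our main result is that the largest $p$-value is the best coin available to a weakly monotone procedure. Suppose that a decreasing event has probability $p$. We show that a slight change in the distribution of the data, which keeps a fraction $x$ of the true nulls, together with a bounded number of strong signals, raises its probability to about $p^x$ or more. The event in \eqref{eq:example} attains this bound. This gives a necessary condition on every valid weakly monotone procedure (\S\,\ref{sec:necessary}). In \S\,\ref{sec:optimal} we show that the condition is asymptotically sufficient, using explicit procedures with finite-sample error control, and we obtain the optimal and maximin power. In \S\,\ref{sec:cost} we deduce that weak monotonicity can cost an arbitrarily large share of the power, under either error measure. Table~\ref{tab} summarizes the results. Earlier work is reviewed in \S\,\ref{sec:related}, and proofs are in Appendix~\ref{sec:proofs}.

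\begin{table}[ht]
\centering
\caption{\label{tab}Average power for large $K$. The standard procedure is oracle BH in rows 1--2, BH in row 3, and Bonferroni in row 4. The null proportion is $\pi_0$, and $\alpha<\pi_0/e$. The remaining notation is defined in \S\,\ref{sec:optimal} and \S\,\ref{sec:cost}. The middle column is the contribution of this paper.}
\begin{tabular}{|l|c|c|c|}
\hline
 & Standard & Best weakly monotone & Best unrestricted\\ \hline
FDR, fixed model & $\psi(\alpha)$ & $\Psi(\alpha)$ & $\bar\psi(\alpha)$\\
FDR, weak normal signals & $0$ & $e^{-\pi_0/(e\alpha)}$ & $\alpha/\pi_0$\\
FDR, sparse normal signals & $\beta_K$ & $\beta_K+(1-\beta_K)e^{-1/(e\alpha)}$ & $\beta_K+(1-\beta_K)\alpha$\\
FWER, fixed normal shift & $\alpha\,G(1/K)$ & $c(\alpha)\,G(1/m)=K^{-1+o(1)}$ & at least $\alpha$\\ \hline
\end{tabular}
\end{table}

\section{A necessary condition for weakly monotone procedures}\label{sec:necessary}

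\subsection{Problem formulation and notation}

We observe independent $p$-values $\vec u=(u_1,\dots,u_K)$. Those of true nulls are uniform on $[0,1]$. Each of the others has a distribution function in a class $\mathcal G$, not necessarily the same one. We use two classes. The class $\Gd$ contains all distributions with a nonincreasing density. Its subclass $\Gn$ contains the normal shifts $G_\theta(t)=\Phi(\Phi^{-1}(t)-\theta)$, $\theta<0$.

A procedure is a measurable map $\vec D:[0,1]^K\to\{0,1\}^K$, where $D_i=1$ means that hypothesis $i$ is rejected. Fix $\alpha\in(0,1)$ and one of the two error measures. The procedure is \emph{$\mathcal G$-valid} if its error is at most $\alpha$ for every set of true nulls and every choice of the other distributions from $\mathcal G$.

\begin{definition}[Rosset et al., 2022]
A procedure is weakly monotone if $\vec u\preceq\vec u'$ implies $\vec D(\vec u)\succeq\vec D(\vec u')$, where both orders are coordinatewise.
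\end{definition}

We measure power in a two-group model $(\pi_0,G)$, with $G\in\Gd$. Independently, each null is true with probability $\pi_0=1-\pi_1$, and otherwise its $p$-value has distribution $G$. The marginal distribution is $F(t)=\pi_0t+\pi_1G(t)$, with nonincreasing density $f$. The average power and its optimal value are
\begin{equation}\label{eq:problem}
\Pi(\vec D)=\frac{\E(R-V)}{K\pi_1},\qquad
\Pm=\sup\{\Pi(\vec D):\vec D\text{ weakly monotone and $\mathcal G$-valid}\}.
\end{equation}
We write $\Pa$ for the supremum without monotonicity. The two-group model enters only the objective, so error control is always in the strong sense. Fixed numbers of false nulls and the maximin objective are treated in \S\,\ref{sec:maximin}.

For $\pi_0>0$ put
\[
T=F^{-1}(R/K),\qquad z(t)=\frac{\pi_0t}{F(t)},\quad z(0)=0 .
\]
Thus $T$ is the fixed threshold that would give $R$ rejections on average, and $z(T)$ is the corresponding proportion of false discoveries. The function $z$ is nondecreasing.

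Finally, for a random variable $Z\ge0$ and $x\in(0,1]$, let
\[
\E^xZ=\int_0^\infty \PP(Z>y)^x\,dy .
\]
This is the proportional hazards transform of the mean (Wang, 1995). Throughout, $S$ is a standard exponential variable. Every $Z\ge 0$ is distributed as $w(S)$ for some nondecreasing $w$, and then
\begin{equation}\label{eq:ph}
\E^xZ=\E\,w(S/x).
\end{equation}
For uniformly bounded variables, $\E^x$ is continuous under convergence in distribution.

\subsection{A sharp threshold theorem for $p$-values}

The first result involves no testing. For a vector $\vec Y$ and a set $J$ of indices, let $\vec Y^{J,a}$ be $\vec Y$ with the coordinates in $J$ replaced by $a$.

\begin{thm}\label{thm:boost}
Let $x\in(0,1)$, and let $H$ be a continuous distribution function on $[0,1]$ with
\begin{equation}\label{eq:H}
\inf_{0<y\le 1-\tau}\frac{H(y)}y>1\ \text{ for all }\tau\in(0,1),\qquad
\limsup_{y\uparrow1}\frac{1-H(y)}{1-y}\le x .
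\end{equation}
Let $\vec U$ have independent uniform coordinates, and $\vec Y$ independent coordinates with distribution $H$. For every $\epsilon>0$ there is $n_0=n_0(H,x,\epsilon)$ with the following property. For every $K$ and every measurable nonincreasing $\phi:[0,1]^K\to[0,1]$, some set $J$ with $|J|\le n_0$ satisfies
\[
\lim_{a\downarrow0}\E\,\phi(\vec Y^{J,a})\ \ge\ \E^x\phi(\vec U)-\epsilon .
\]
\end{thm}

The distribution $H$ may be arbitrarily close to uniform. Only its slope at $1$ enters the bound. The exponent cannot be improved: if that slope is $x$ and $\phi=\I\{\max_iy_i\le1-s/K\}$, then both expectations tend to $e^{-xs}$ as $K\to\infty$.

\subsection{The constraint imposed by weak monotonicity}

\begin{thm}\label{thm:main}
For all $x,\epsilon\in(0,1)$ there is $N=N(x,\epsilon)$ such that the following holds for every $K$, every two-group model with $\pi_0>0$, and every $\Gd$-valid procedure whose number of rejections is nonincreasing in $\vec u$. Under FDR control,
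\begin{equation}\label{eq:mainFDR}
x\,\E^x\big[z(T)\,\I\{R\ge N\}\big]\le\alpha+\epsilon .
\end{equation}
Under FWER control,
\begin{equation}\label{eq:mainFWER}
\E^x\Big[\big(1-\exp\{-xK\pi_0F^{-1}((1-\epsilon)R/K)\}\big)\,\I\{R\ge N\}\Big]\le\alpha+\epsilon .
\end{equation}
\end{thm}

At $x=1$ these inequalities would only restate error control in the model itself. Weak monotonicity adds one constraint for each $x<1$. Since $N$ does not depend on $K$, $\pi_0$ or $G$, the theorem also applies to models that change with $K$.

\section{The optimal procedures}\label{sec:optimal}

\subsection{Procedures whose level depends on the largest $p$-value}

In view of \eqref{eq:ph} and Theorem~\ref{thm:main}, we define two sets of nondecreasing functions $w:[0,\infty)\to[0,\infty)$:
\begin{align*}
\mathcal W_{\rm FDR}&=\{w:\ x\,\E\,w(S/x)\le\alpha\ \text{ for all }x\in(0,1]\},\\
\mathcal W_{\rm FWER}&=\{w:\ \E\big[1-e^{-x\,w(S/x)}\big]\le\alpha\ \text{ for all }x\in(0,1]\}.
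\end{align*}
Given $w$, a planned number $m$ of true nulls, and constants $\eta\in(0,1)$ and $M>0$, put $\kappa=1/(1+3\eta)$ and
\begin{equation}\label{eq:level}
\hat w(\vec u)=\kappa\,w\big(m(1-\max_iu_i)\big)\;\I\big\{\#\{i:u_i>1-M/m\}\le(1+\eta)M\big\}.
\end{equation}
For FWER control we reject all $u_i\le\hat w/m$. For FDR control we use the step-up procedure with critical values $k\hat w/m$, $k=1,\dots,K$. Both procedures are symmetric and weakly monotone, and reject the smallest $p$-values. The constraints on $w$ protect against fewer than $m$ true nulls, and the indicator protects against more.

\begin{prop}\label{prop:valid}
Let $w$ be a bounded member of the relevant set $\mathcal W$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every sufficiently large $M$ there is $m_0$ such that, for all $m\ge m_0$ and all $K$, the procedure has error at most $\alpha$, whatever the distributions of the non-null $p$-values.
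\item[(b)] Suppose that the $p$-values have distribution $F$, that $m\to\infty$, and that
\begin{equation}\label{eq:top}
K\{1-F(1-s/m)\}\to s\quad\text{for every }s>0 .
\end{equation}
Then $w(m(1-\max_iu_i))\to w(S)$ in distribution, and the indicator in \eqref{eq:level} is zero with probability at most $1/(\eta^2M)+o(1)$.
\end{enumerate}
\end{prop}

\subsection{FDR control in a fixed model}

\begin{ass}\label{ass}
The model $(\pi_0,G)$ is fixed, $0<\pi_0<1$, and $G$ has a strictly decreasing density $g$ with $g(0+)=\infty$ and $g(1-)=0$.
\end{ass}

Every normal shift satisfies the condition on $G$. Under the assumption, $z$ is an increasing bijection from $[0,1]$ to $[0,\pi_0]$. The function $\psi=G\circ z^{-1}$ gives the limiting power of the oracle BH procedure, which at level $y$ has critical values $ky/(K\pi_0)$.

\begin{thm}\label{thm:FDR}
Consider FDR control under Assumption~\ref{ass}. Let either $\mathcal G=\Gd$, or $\mathcal G=\Gn$ and $G=G_{\theta_0}$.
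\begin{enumerate}
\item[(a)] A random variable $Z$ with values in $[0,\pi_0]$ is the limit in distribution of $z(T)$, for some sequence of valid weakly monotone procedures with $K\to\infty$, if and only if
\begin{equation}\label{eq:char}
x\int_0^{\pi_0}\PP(Z>y)^x\,dy\le\alpha\qquad\text{for all }x\in(0,1].
\end{equation}
\item[(b)] The optimal power satisfies
\[
\lim_{K\to\infty}\Pm=\Psi(\alpha):=\max\{\E\,\psi(w(S)):\ w\in\mathcal W_{\rm FDR},\ w\le\pi_0\}.
\]
\end{enumerate}
All these limits are attained by procedures of the form \eqref{eq:level} with $m=K\pi_0$, where $\eta\to0$ and $\eta^2M\to\infty$ slowly.
\end{thm}

Part (a) describes all possible limit laws of $R/K$. It therefore also solves the problem for any objective that is the expectation of a continuous function of $R/K$. The theorem further shows that knowing the alternatives to be normal gives no asymptotic advantage over protecting against all alternatives.

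\subsection{FDR control for sparse normal means}

For sparse signals the optimum has a closed form. For $a\in(0,1]$ let
\[
q(a)=\inf_{0<x\le1}(a/x)^{1/x}=\begin{cases}e^{-1/(ea)},&a\le1/e,\\ a,&a\ge1/e.\end{cases}
\]
This is the largest $p$ such that $xp^x\le a$ for all $x\in(0,1]$.

\begin{thm}\label{thm:sparse}
Let $\pi_1\to0$ and $K\pi_1\to\infty$. Let $G$ be any mixture of members of $\Gn$, possibly depending on $K$, and let $\beta_K$ be the average power of BH at level $\alpha$. For FDR control with $\mathcal G=\Gd$,
\[
\Pm=\beta_K+(1-\beta_K)\,q(\alpha)+o(1).
\]
\end{thm}

At $\alpha=0.05$ we have $q(\alpha)\approx0.00064$. This is the most that any weakly monotone procedure can gain over BH in these models, even one tailored to the true $\pi_1$ and $G$.

\subsection{FWER control}

Here we allow $\pi_0=0$, so that all nulls may be false. The cases $\pi_0=0$ and $\pi_0=1/2$ are, up to scaling, the average power and two-group objectives of Karmakar et al.\ (2025).

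\begin{thm}\label{thm:FWER}
Fix $\alpha<1/e$, $\pi_0\in[0,1)$ and $G=G_{\theta_0}$, and define $m$ by $K\{1-F(1-1/m)\}=1$. For FWER control, with $\mathcal G=\Gn$ or $\mathcal G=\Gd$,
\[
\lim_{K\to\infty}\frac{\Pm}{G(1/m)}=c(\alpha):=\sup\{\E\,w(S):\ w\in\mathcal W_{\rm FWER}\},
\]
and the limit is attained by a sequence of procedures of the form \eqref{eq:level}. Moreover,
\begin{equation}\label{eq:cbounds}
\frac\alpha{1-\alpha}\le c(\alpha)\le\sum_{n\ge1}\frac{(n\alpha)^n}{n!}.
\end{equation}
The weakly monotone rule
\begin{equation}\label{eq:simple}
\text{reject hypothesis $i$ if }\quad u_i\le\frac\alpha{1-\alpha}\,\big(1-\max_ju_j\big)
\end{equation}
is valid for every $K$, and has power at least $\{\alpha/(1-\alpha)-o(1)\}\,G(1/m)$.
\end{thm}

The constant $c(\alpha)$ does not depend on $\pi_0$ or $\theta_0$. We have $m\sim K\pi_0$ when $\pi_0>0$, and $m=o(K)$ when $\pi_0=0$. In the latter case the optimum exceeds the power of Bonferroni's procedure by an unbounded factor. At $\alpha=0.05$, \eqref{eq:cbounds} gives $0.0526\le c(\alpha)\le0.0557$. Rule \eqref{eq:simple} then has asymptotically at least 94\% of the optimal power.

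The proof uses the following bound, which holds for every $K$.

\begin{prop}\label{prop:tail}
A weakly monotone procedure that controls the FWER over $\Gn$ also controls it over $\Gd$. In every configuration it satisfies $\PP(V\ge n)\le(n\alpha)^n/n!$ for all $n\ge1$.
\end{prop}

\subsection{Fixed numbers of false nulls and maximin power}\label{sec:maximin}

Rosset et al.\ (2022) evaluate symmetric procedures at a fixed number $L$ of false nulls. Let $d(L)$ be the expected number of true discoveries when a uniformly chosen set of $L$ nulls is false. For a weakly monotone procedure $d(L)$ is nondecreasing, as one sees by taking nested sets and using $G^{-1}(t)\le t$. Suppose that $L/K\to\pi_1\in(0,1)$. Up to exponentially small errors, $d(L)$ lies between its averages over $L\sim{\rm Bin}(K,\pi_1-\delta)$ and $L\sim{\rm Bin}(K,\pi_1+\delta)$. The value $\Psi(\alpha)$ is continuous in $\pi_0$, because $\psi(\min(y,\pi_0))$ is jointly continuous in $(y,\pi_0)$. Also $G(1/m)\sim G(1/K)/\pi_0$ in Theorem~\ref{thm:FWER}. Letting $\delta\to0$ shows that the limits in Theorems~\ref{thm:FDR}(b) and \ref{thm:FWER} are unchanged for this objective. For the FWER, $L=K$ is the case $\pi_0=0$.

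The power of a weakly monotone procedure does not fall when a non-null mean decreases. Its minimum over non-null means in $(-\infty,\theta_0]$ is therefore attained when they all equal $\theta_0$. Hence these theorems, with $\mathcal G=\Gn$, give the large-$K$ solution of the weakly monotone maximin problem of Rosset et al.\ (2022) for normal means.

\section{The cost of weak monotonicity}\label{sec:cost}

We first record the unrestricted benchmarks. Let $\bar\psi(\alpha)=\max\{\E\psi(Z):0\le Z\le\pi_0,\ \E Z\le\alpha\}$, the least concave majorant of $\psi$. This form of the limit is due to Nie and Wu (2023), who control the FDR in the two-group model. We check that it persists under strong control.

\begin{prop}\label{prop:all}
In the setting of Theorem~\ref{thm:FDR}, $\Pa\to\bar\psi(\alpha)$. In the setting of Theorem~\ref{thm:sparse}, $\Pa=\beta_K+(1-\beta_K)\alpha+o(1)$. For FWER control, $\Pa\ge\alpha$ for every $K$.
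\end{prop}

For a normal shift, $\psi(y)/y\to0$ as $y\to0$, because $G(t)F(t)/t\to0$ as $t\to0$. So $\psi(y)/y$ has a smallest maximizer $z_*\in(0,\pi_0]$.

\begin{thm}\label{thm:cost}
Let $G=G_{\theta_0}$ and $0<\alpha<\pi_0<1$.
\begin{enumerate}
\item[(a)] $\Psi(\alpha)>\psi(\alpha)$ if and only if $\bar\psi(\alpha)>\psi(\alpha)$. In particular, this holds for all $\alpha<z_*$.
\item[(b)] $\Psi(\alpha)=\bar\psi(\alpha)$ for $z_*/e\le\alpha\le z_*$, and $\Psi(\alpha)<\bar\psi(\alpha)$ for $\alpha<z_*/e$.
\item[(c)] As $\theta_0\uparrow0$, we have $\psi(\alpha)\to0$, $\Psi(\alpha)\to q(\alpha/\pi_0)$ and $\bar\psi(\alpha)\to\alpha/\pi_0$.
\end{enumerate}
\end{thm}

By (a), whenever some procedure asymptotically beats oracle BH, a weakly monotone one does. By (b), monotonicity starts to cost power when $\alpha$ falls below $z_*/e$. By (c), the loss can be severe. For $\pi_0=0.9$ and $\alpha=0.05$ the two optimal powers tend to $0.0013$ and $0.056$, and their ratio tends to zero with $\alpha$.

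Under FWER control, the optimal power falls from at least $\alpha$ to $K^{-1+o(1)}$. The gap is already visible at moderate $K$. The Neyman--Pearson lemma and the concavity of $G$ give $\Pi\le G(\E V/(K\pi_0))$, and Proposition~\ref{prop:tail} gives $\E V\le0.0557$ at $\alpha=0.05$. For $K=1000$, $\pi_0=1/2$ and $\theta_0=-1$, it follows that $\Pm\le0.0036$, while $\Pa\ge0.05$.

There is also a computational consequence. The proof of Proposition~\ref{prop:all} attains $\bar\psi(\alpha)$ by a random choice among weakly monotone procedures. A Lagrangian upper bound for weakly monotone procedures applies to such mixtures as well. For $\alpha<z_*/e$ and large $K$, problem \eqref{eq:problem} therefore has a positive duality gap, and Lagrange multipliers cannot certify its solution.

\section{Related work on optimal and monotone procedures}\label{sec:related}

\subsection{Previous work on FWER control}

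Lehmann, Romano and Shaffer (2005) proved maximin properties of stepwise procedures under a different notion of monotonicity, in which raising the unrejected $p$-values leaves the decision unchanged. That notion excludes procedures that learn from large $p$-values. Under weak monotonicity, the case $K=2$ was treated numerically by Rosset et al.\ (2022) and analytically by Heller, Krieger and Rosset (2023). Li and Dong (2026) solve a minimax regret problem for two correlated normal statistics. Karmakar et al.\ (2025) show that for any $K$ the optimum is a consonant closed test, and they optimize its last step. Dubey and Huo (2026) develop a scalable algorithm for the exchangeable problem without the monotonicity constraint. To our knowledge, Theorem~\ref{thm:FWER} is the first determination of the optimal weakly monotone power for large $K$.

Our procedures belong to the family of plug-in Bonferroni rules (Finner and Gontscharuk, 2009). The quantity $1/(1-\max_iu_i)$ is the most extreme of the quantile estimators of the number of true nulls (Benjamini, Krieger and Yekutieli, 2006). The count in \eqref{eq:level} is of the type used by Storey (2002).

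\subsection{Previous work on FDR control}

Genovese and Wasserman (2002) derived the large-$K$ behavior of the procedure of Benjamini and Hochberg (1995). Finner, Dickhaus and Roters (2009) found an optimal rejection curve for stepwise procedures. Gao and Roquain (2026) prove optimality among plug-in BH procedures whose estimator of $\pi_0$ concentrates. The level \eqref{eq:level} does not concentrate, and this is the source of its advantage. Abraham, Castillo and Roquain (2024) obtain sharp minimax risks for sparse sequences. The closest work is that of Heller and Rosset (2021) and Nie and Wu (2023), who solve the unrestricted problem in the two-group model, for finite $K$ and in the limit respectively. Theorem~\ref{thm:FDR} replaces the single limiting constraint $\E Z\le\alpha$ of that problem by the family \eqref{eq:char}.

\subsection{Previous work on sharp thresholds}

Theorem~\ref{thm:boost} rests on a theorem of Hatami (2012), which extends work of Friedgut and Bourgain (Friedgut, 1999). Hatami's theorem handles the $p$-values that are bounded away from one. For the others we use a version of a classical power inequality for monotone events; compare Bollob\'as and Thomason (1987). Combining the two gives the exact exponent.

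\section{Discussion and conclusion}

Weak monotonicity does not eliminate the lotteries of optimal multiple testing, but it makes them exponentially more expensive. By \eqref{eq:char}, the limiting false discovery proportion $Z$ exceeds $y\ge e\alpha$ with probability at most $e^{-y/(e\alpha)}$, in place of the Markov bound $\alpha/y$. All of the remaining freedom can be exercised through the largest $p$-value. We regard the resulting procedures mainly as benchmarks. They maximize an expectation, their output can be highly variable, and they rely on independence in the extreme upper tail.

The results have several limits. They are asymptotic, and the constant $N$ inherited from Hatami's theorem is far too large for numerical use. We have not solved the problems defining $\Psi(\alpha)$ and $c(\alpha)$ in closed form in general. The upper bounds require validity over a complex alternative, so they do not cover error control at a single simple alternative. Theorem~\ref{thm:sparse} is proved for $\Gd$ only, and its constant may be different for $\Gn$.

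\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem \ref{thm:boost}}

We use the following result. Let $\PP_p$ be the law of independent Bernoulli($p$) bits.

\medskip\noindent\textbf{Hatami (2012, Corollary 2.10).} \emph{Let $\mathcal A$ be a nonempty increasing event of finitely many bits, let $0<p\le1/2$, and let $\delta>0$. Let $I$ be the total influence of $\mathcal A$, which equals $2p(1-p)\,d\PP_p(\mathcal A)/dp$ by the Margulis--Russo formula. There is a set of at most $\exp\{10^{12}\lceil I\rceil^2\PP_p(\mathcal A)^{-2}\delta^{-2}\}$ bits such that, given that they all equal $1$, the event $\mathcal A$ has $\PP_p$-probability at least $1-\delta$.}

\begin{lem}\label{lem:thin}
Let $O_1,\dots,O_K$ be independent uniform variables. Independently for each $i$, let $O_i'=O_i$ with probability $x\in(0,1)$, and $O_i'=0$ otherwise. Every bounded nonincreasing $h\ge0$ satisfies $\E h(\vec O')\ge\{\E h(\vec O)^{1/x}\}^x$.
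\end{lem}

\noindent\textbf{Proof:} For $K=1$, the inequality of arithmetic and geometric means and $h\le h(0)$ give
\[
(1-x)h(0)+x\E h(O)\ge\{h(0)^{1/x-1}\E h(O)\}^x\ge\{\E h(O)^{1/x}\}^x .
\]
In general, apply this to the last coordinate. Then apply the induction hypothesis to the nonincreasing function $\{\E h(o_1,\dots,o_{K-1},O_K)^{1/x}\}^x$. \hfill$\square$

\medskip\noindent\emph{Reduction to events.} Let $r=\lceil2/\epsilon\rceil$ and $A_k=\{\phi>k/r\}$. Then
\[
\phi\ge\frac1r\sum_{k=1}^r\I_{A_k},\qquad \E^x\phi(\vec U)\le\frac1r+\frac1r\sum_{k=1}^r\PP(\vec U\in A_k)^x .
\]
Enlarging $J$ cannot decrease the limit in the theorem. We may therefore treat each $A_k$ with error $\epsilon/2$ and take the union of the resulting sets $J$. So assume that $\phi=\I_A$ for a decreasing set $A$, and put $\mu=\PP(\vec U\in A)$.

\medskip\noindent\emph{Constants.} Choose $x<x_1<x_2<1$ and $\delta\in(0,1/2)$ such that
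\[
(1-\delta)(s-2\delta)_+^{x_2}\ge s^x-\epsilon\quad\text{for all }s\in[0,1].
\]
Choose $\tau\in(0,1)$ with $1-H(y)\le x_1(1-y)$ for $y\ge1-\tau$. Then choose $\eta>0$ with $H(y)\ge(1+\eta)y$ for $y\le1-\tau$, and $x_2\tau^\eta\ge x_1$. These constants depend only on $H,x,\epsilon$. We may assume $\mu>2\delta$, since otherwise $\mu^x\le\epsilon$.

\medskip\noindent\emph{Encoding by bits.} For an integer $\ell$, let $y_j=1-\tau^{j/\ell}$, $j=1,\dots,\ell$. Given bits $\xi=(\xi_{ij})_{i\le K,\,j\le\ell}$ and $\vec o\in[0,1]^K$, define
\[
X_i(\xi,\vec o)=\begin{cases}y_j&\text{if $j$ is the first index with }\xi_{ij}=1,\\ 1-\tau+\tau o_i&\text{if there is no such index.}\end{cases}
\]
This is nonincreasing in $\xi$ and nondecreasing in $\vec o$. Put $p_0=1-\tau^{1/\ell}$ and $p_1=1-\tau^{(1+\eta)/\ell}$. Under $\PP_{p_0}$, the vector $\vec X(\xi,\vec O)$ is distributed as $\vec U$ with its coordinates below $1-\tau$ rounded up to the grid.

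The boundary of $A$ has measure zero, because inside the open cube it meets each line parallel to $(1,\dots,1)$ at most once. We can thus take $\ell$ so large that
\[
\PP_{p_0}\{\vec X(\xi,\vec O)\in A\}\ge\mu-\delta,\qquad (1+\eta/2)p_0\le p_1\le1/2 .
\]
The function $\chi(\xi)=\PP\{\vec X(\xi,\vec O)\in A\mid\xi\}$ is nondecreasing, and its mean under $\PP_{p_0}$ is at least $\mu-\delta$. Hence $\mathcal A=\{\chi\ge\mu-2\delta\}$ is an increasing event with $\PP_{p_0}(\mathcal A)\ge\delta$.

\medskip\noindent\emph{Coordinates below $1-\tau$.} By the mean value theorem in $\log p$, some $p\in[p_0,p_1]$ has $p\,d\PP_p(\mathcal A)/dp\le1/\log(1+\eta/2)$. At this $p$, Hatami's theorem gives a set $B$ of bits whose size is bounded in terms of $\delta$ and $\eta$ alone. By monotonicity in $p$,
\[
\PP_{p_1}(\mathcal A\mid\xi_B=1)\ge1-\delta .
\]
Let $J$ be the set of indices $i$ for which some $\xi_{ij}$ belongs to $B$.

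\medskip\noindent\emph{Coordinates above $1-\tau$.} Draw $\xi$ from $\PP_{p_1}(\cdot\mid\xi_B=1)$, and independently draw $\vec O'$ as in Lemma~\ref{lem:thin} with parameter $x_2$. Put $\vec X'=\vec X(\xi,\vec O')$. Applying the lemma given $\xi$,
\begin{equation}\label{eq:boosted}
\PP(\vec X'\in A)\ge\E\,\chi(\xi)^{x_2}\ge(1-\delta)(\mu-2\delta)^{x_2}\ge\mu^x-\epsilon .
\end{equation}
The coordinates of $\vec X'$ are independent. For $i\notin J$,
\begin{align*}
\PP(X_i'>y)&\ge(1-y)^{1+\eta}\ge1-(1+\eta)y\ge1-H(y)&&\text{if }y<1-\tau,\\
\PP(X_i'>y)&=x_2\tau^\eta(1-y)\ge1-H(y)&&\text{if }y\ge1-\tau .
\end{align*}
For $i\in J$ we have $X_i'\ge y_1>0$. So for $a\le y_1$ there is a coupling with $\vec Y^{J,a}\preceq\vec X'$. Since $A$ is decreasing, \eqref{eq:boosted} completes the proof. \hfill$\square$

\subsection*{Error and power in the two-group model}

Consider a two-group model with $\pi_0>0$. Put $\lambda(y)=\pi_0/f(F^{-1}(y))$, which is nondecreasing with values in $[0,1]$, and
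\[
v(r)=K\pi_0F^{-1}(r/K)=K\int_0^{r/K}\lambda(y)\,dy .
\]
Then $v$ is nondecreasing, convex and $1$-Lipschitz, with $v(0)=0$. Also $v(R)/R=z(T)$ for $R\ge1$, and $R-v(R)=K\pi_1G(T)$.

The next lemma does not assume monotonicity. In it, the nulls in a fixed set $J$ are made false, with arbitrary independent $p$-values, and the other hypotheses follow the model.

\begin{lem}\label{lem:two}
For $\delta\in(0,1)$ there is $b=b(\delta)\ge1$ such that the event
\[
\mathcal E=\big\{\#\{i\notin J:u_i\le t\}\le(1+\delta)KF(t)+b\ \text{ for all }t\big\}
\]
has probability at least $1-\delta$. Every procedure satisfies, for $N\ge(b+|J|)/\delta$,
\begin{align}
{\rm FDR}&\ge\E\big[z(T)\,\I\{R\ge N\}\big]-3\delta,\label{eq:lowFDR}\\
{\rm FWER}&\ge\E\Big[\Big(1-\exp\Big\{-v\Big(\frac{1-\delta}{1+\delta}R\Big)\Big\}\Big)\I\{R\ge N\}\Big]-\delta.\label{eq:lowFWER}
\end{align}
If $J$ is empty and $K\pi_1\to\infty$, then, uniformly over procedures,
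\begin{equation}\label{eq:uppow}
\Pi(\vec D)\le\E\,G(T)+o(1).
\end{equation}
\end{lem}

\noindent\textbf{Proof:} The variables $F(u_i)$, $i\notin J$, are independent and uniform. If $\mathcal E$ fails, then for some integer $j>b$ at least $j$ of them lie below $j/\{(1+\delta)K\}$. By Chernoff's bound this has probability at most $\sum_{j>b}e^{-\delta^2j/6}$, which is at most $\delta$ for large $b$.

Given $\vec u$, the nulls outside $J$ are true independently, with probabilities $\lambda(F(u_i))$. Put $\Lambda=\sum_{i\notin J}D_i\lambda(F(u_i))$. Then
\[
\E(V\mid\vec u)=\Lambda,\qquad \PP(V>0\mid\vec u)\ge1-e^{-\Lambda}.
\]
Let $\rho=(R-b-|J|)_+/(1+\delta)$ and $y(s)=\sup\{y:\lambda(y)\le s\}$, with $\sup\emptyset=0$. On $\mathcal E$, at least $(1+\delta)(\rho-Ky(s))_+$ rejected indices $i\notin J$ have $\lambda(F(u_i))>s$. Integrating over $s$,
\[
\Lambda\ge(1+\delta)\int_0^1(\rho-Ky(s))_+\,ds=(1+\delta)v(\rho)\quad\text{on }\mathcal E .
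\]
If $R\ge N$ then $\rho\ge(1-\delta)R/(1+\delta)$, which gives \eqref{eq:lowFWER}. In that case also $v(\rho)\ge v(R)-2\delta R$, which gives \eqref{eq:lowFDR}.

Now let $J$ be empty. Since $r-v(r)$ is nondecreasing, on $\mathcal E$ we have
\[
\E(R-V\mid\vec u)=R-\Lambda\le b+(1+\delta)\{\rho-v(\rho)\}\le b+(1+\delta)K\pi_1G(T).
\]
The number of false nulls is binomial, so $\E(R-V;\mathcal E^c)\le\sqrt\delta\,(K\pi_1+1)$ by the Cauchy--Schwarz inequality. As $\delta$ is arbitrary, \eqref{eq:uppow} follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\delta=\epsilon/5$. Let $H$ have density $1+\delta$ up to the point $(1-x)/(1+\delta-x)$, and density $x$ after it. This $H$ satisfies \eqref{eq:H}. Put $N=\{b(\delta)+n_0(H,x,\delta)\}/\delta$, which depends only on $x$ and $\epsilon$.

The distribution $\tilde F=H\circ F$ has density $f\cdot H'(F)$, which is nonincreasing and at least $x\pi_0$. It is therefore the marginal distribution of a two-group model with null probability $x\pi_0$ and an alternative in $\Gd$. Since $\tilde F\le(1+\delta)F$, the function $\tilde v$ of this model satisfies
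\begin{equation}\label{eq:vtilde}
\tilde v(r)\ge x\,v\big(r/(1+\delta)\big)\ge x\,v(r)-\delta r .
\end{equation}

For the FDR, let $\phi=xz(T)\I\{R\ge N\}$. For the FWER, let $\phi$ be the variable in square brackets in \eqref{eq:mainFWER}. In both cases $\phi$ is a nondecreasing function of $R$, and hence a nonincreasing function of $(F(u_1),\dots,F(u_K))$. Take $J$ from Theorem~\ref{thm:boost}, with error $\delta$. Make the nulls in $J$ false, with $p$-values uniform on $[0,a]$, and let the other hypotheses follow the new model. Write $\tilde\E$ for the resulting expectation. For $i\notin J$ the variable $F(u_i)$ now has distribution $H$, so
\[
\liminf_{a\downarrow0}\tilde\E\phi\ge\E^x\phi-\delta ,
\]
where the right side is computed in the original model.

The new distribution is a mixture of configurations in which the error is at most $\alpha$. Apply Lemma~\ref{lem:two} to it. For the FDR, \eqref{eq:lowFDR} and \eqref{eq:vtilde} give $\alpha\ge\tilde\E\phi-4\delta$. For the FWER, note that $(1-\delta)/(1+\delta)^2\ge1-\epsilon$, so \eqref{eq:lowFWER} and \eqref{eq:vtilde} give $\alpha\ge\tilde\E\phi-\delta$. In both cases $\E^x\phi\le\alpha+5\delta$. \hfill$\square$

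\subsection*{Proof of Proposition \ref{prop:valid}}

Let $\bar w=\sup w$, and let $n\ge1$ nulls be true. Setting $p$-values to zero can only increase $\hat w$. If $xm$ of the $p$-values are uniform and $x>1+2\eta$, then $x-1-\eta\ge x\eta/3$. By Chebyshev's inequality, the indicator in \eqref{eq:level} then equals one with probability at most
\begin{equation}\label{eq:gate}
9/(x\eta^2M).
\end{equation}

\noindent\emph{(a), FDR.} We use the leave-one-out argument of Blanchard and Roquain (2009). Fix a true null $i$ and all the other $p$-values. Let $c$ be the value of $\hat w/m$ at $u_i=0$, and let $R(t)$ be the number of rejections at $u_i=t$. Rejection of $i$ requires $u_i\le cR(u_i)$. Let $t^*=\sup\{t\in[0,1]:t\le cR(t)\}$. Since $R$ is nonincreasing, $cR(t)\ge t^*$ for all $t<t^*$. Hence the conditional mean of $D_i/\max(R,1)$ is at most $c$.

Put $x=(n-1)/m$. Summing over true nulls gives
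\begin{equation}\label{eq:loo}
{\rm FDR}\le(x+1/m)\,\E\hat w_0\le x\,\E\hat w_0+\bar w/m,
\end{equation}
where $\hat w_0$ is computed from $n-1$ uniform $p$-values and zeros. For $x>0$ and these $p$-values, $m(1-\max u_j)$ is stochastically smaller than $S/x$. So $x\E\hat w_0\le\kappa\alpha$ for $x\le1$. For $1<x\le1+2\eta$, we have $x\E\hat w_0\le\kappa x\E w(S)\le\kappa(1+2\eta)\alpha$. For larger $x$, \eqref{eq:gate} gives $x\E\hat w_0\le9\bar w/(\eta^2M)$. For large $M$ all three bounds are below $\alpha$, and the claim follows for large $m$.

\medskip\noindent\emph{(a), FWER.} We may set the non-null $p$-values to zero, so that the FWER depends only on $n$ and $m$. Take $M>9/(\alpha\eta^2)$. If the claim fails, there is a sequence with FWER above $\alpha$, with $m\to\infty$ and $n/m\to x\in[0,\infty]$. The case $x=0$ is impossible because ${\rm FWER}\le n\bar w/m$. The case $x>1+2\eta$ is impossible by \eqref{eq:gate}.

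In the remaining case, the pair $(m\min u_j,\ m(1-\max u_j))$, taken over true nulls, converges to two independent exponential variables of rate $x$. Thus
\[
\limsup{\rm FWER}\le\E\big[1-e^{-\kappa x\,w(S/x)}\big].
\]
The right side is strictly below $\alpha$. For $x\le1$ this follows from the constraint at $x$ and $\kappa<1$. For $x>1$ it follows from the constraint at $1$, since $\kappa x<1$ and $w(S/x)\le w(S)$. This is a contradiction.

\medskip\noindent\emph{(b).} We have $F(1-s/m)^K\to e^{-s}$, and $w$ has at most countably many discontinuities. The count in \eqref{eq:level} is binomial with mean tending to $M$, so Chebyshev's inequality gives the last claim. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:FDR}}

\emph{Necessity for $\Gd$.} Suppose that $z(T)\to Z$ in distribution, possibly along a subsequence. For fixed $N$, the variable $z(T)\I\{R<N\}$ tends to zero uniformly. So \eqref{eq:mainFDR} gives $x\E^xZ\le\alpha+\epsilon$ for all $x,\epsilon\in(0,1)$. This proves \eqref{eq:char}, the case $x=1$ following by continuity.

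\medskip\noindent\emph{Necessity for $\Gn$.} Fix $x\in(0,1)$ and $\theta<0$, and let
\[
F_\theta(t)=x\pi_0t+(1-x)\pi_0G_\theta(t)+\pi_1G_{\theta_0+\theta}(t).
\]
This is a two-group model with null probability $x\pi_0$, built from normal alternatives only. We have $F_\theta>F$ on $(0,1)$ and $F_\theta/F\to\infty$ at $0$. Also $(1-F_\theta)/(1-F)\to x$ at $1$. So $H=F_\theta\circ F^{-1}$ satisfies \eqref{eq:H}.

Let $\zeta_\theta(y)=x\pi_0F_\theta^{-1}(y)/y$. With $\zeta_\theta(0)=0$, this function is continuous and nondecreasing. For $\delta\in(0,1)$, put $N=\{b(\delta)+n_0(H,x,\delta)\}/\delta$, and apply Theorem~\ref{thm:boost} to $\phi=\zeta_\theta(R/K)\I\{R\ge N\}$. Give the hypotheses in $J$ normal means tending to $-\infty$, and let the others follow $F_\theta$. As in the proof of Theorem~\ref{thm:main}, \eqref{eq:lowFDR} gives $\E^x\phi\le\alpha+4\delta$. Letting $K\to\infty$ and then $\delta\to0$,
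\[
\E^x\zeta_\theta\big(F(z^{-1}(Z))\big)\le\alpha .
\]
As $\theta\uparrow0$, $F_\theta$ decreases to $F$, and the variable on the left increases to $xZ$. Monotone convergence gives \eqref{eq:char}.

\medskip\noindent\emph{Sufficiency.} If $Z$ satisfies \eqref{eq:char}, it is distributed as $w(S)$ with $w\in\mathcal W_{\rm FDR}$ and $w\le\pi_0$. Take $m=K\pi_0$. Then \eqref{eq:top} holds because $g(1-)=0$.

For fixed $y\in[0,\pi_0]$, the step-up procedure with critical values $ky/m$ has threshold $\sup\{t\le1:\pi_0t\le y\hat F(t)\}$, where $\hat F$ is the empirical distribution function. The function $yF(t)-\pi_0t$ is positive for $0<t<z^{-1}(y)$ and negative for $t>z^{-1}(y)$. By the Glivenko--Cantelli theorem, $z(T)\to y$ in probability. The convergence is uniform in $y$, by monotonicity. For our procedure, therefore, $z(T)-\hat w\to0$ in probability. Now apply Proposition~\ref{prop:valid}, and let $\eta\to0$ and $\eta^2M\to\infty$ along a diagonal sequence. The resulting procedures are valid for all large $K$, and $z(T)\to Z$ in distribution.

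\medskip\noindent\emph{Part (b).} The laws satisfying \eqref{eq:char} form a weakly compact set and $\psi$ is continuous, so the maximum is attained. Since $G(T)=\psi(z(T))$, the upper bound follows from \eqref{eq:uppow} and necessity along subsequences. For a procedure that rejects the smallest $p$-values, the Glivenko--Cantelli theorem gives $(R-V)/(K\pi_1)-G(T)\to0$ in probability. These variables are bounded, so sufficiency gives the lower bound. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:sparse}}

For fixed $y\in(0,1)$, let $t(y)=\sup\{t\le1:z(t)\le y\}$ and $\psi_K(y)=G(t(y))$. For large $K$,
\[
\frac{G(t(y))}{t(y)}=\frac{\pi_0(1-y)}{\pi_1y},
\]
so $t(y)\to0$.

\medskip\noindent\emph{The level does not affect $\psi_K$.} Let $y<y'<1$ and $C=y'(1-y)/\{y(1-y')\}$. Put $t'=t(y')$ and $t''=t'/(2C)$. As $G$ is a mixture of normal shifts,
\[
\Delta:=G(t')-G(t'')\le\Phi^{-1}(t')-\Phi^{-1}(t'')\to0 .
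\]
If $G(t'')\ge G(t')/2$, then $G(t'')/t''\ge C\,G(t')/t'$, so $t''\le t(y)$. Otherwise $G(t')\le2\Delta$. In both cases $0\le\psi_K(y')-\psi_K(y)\le2\Delta\to0$.

\medskip\noindent\emph{The power of BH.} Let $m=K\pi_0$, and let $Q(y)$ be the value of $(R-V)/(K\pi_1)$ for the step-up procedure with critical values $ky/m$. We claim that
\begin{equation}\label{eq:Q}
Q(y)-\psi_K(y)\to0\quad\text{in probability.}
\end{equation}
For any deterministic $t$, the number of non-null $p$-values below $t$ is $K\pi_1\{G(t)+o_P(1)\}$. For the lower bound take $t=t(y/2)$. We need only consider subsequences on which $G(t)$ stays away from zero. Then, with probability tending to one, at least $KF(t)/2=mt/y$ of the $p$-values lie below $t$, and so all of them are rejected.

For the upper bound, let $\hat t=Ry/m$ be the rejection threshold. On the event $\mathcal E$ of Lemma~\ref{lem:two}, $R\le(1+\delta)KF(\hat t)+b$. So either $R\le b/\delta$, or $\hat t\le t(y')$ with $y'=y(1+\delta)/(1-\delta)$. Since $\delta$ is arbitrarily small, the previous step gives \eqref{eq:Q}.

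The variables $Q(y)$ are bounded in $L^2$, and BH corresponds to $y=\alpha\pi_0\in[\alpha/2,\alpha]$. Hence $\beta_K=\psi_K(y)+o(1)$ for every fixed $y\in(0,1)$.

\medskip\noindent\emph{Upper bound.} Consider a valid weakly monotone procedure, and fix $x,y,\epsilon\in(0,1)$. By \eqref{eq:mainFDR},
\[
\PP\{z(T)>y,\ R\ge N\}\le\{(\alpha+\epsilon)/(xy)\}^{1/x}.
\]
Outside this event, $G(T)\le\psi_K(y)+N/(K\pi_1)$. By \eqref{eq:uppow},
\[
\Pi\le\beta_K+(1-\beta_K)\{(\alpha+\epsilon)/(xy)\}^{1/x}+o(1).
\]
The infimum of the last factor over $x,y,\epsilon$ is $q(\alpha)$.

\medskip\noindent\emph{Lower bound.} Let $0<p<q(\alpha)$, so that $\sup_{x\le1}xp^x<\alpha$. For small $\eta$, the function
\[
w(s)=\eta+(1+3\eta)\,\I\{s>\log(1/p)\}
\]
belongs to $\mathcal W_{\rm FDR}$. Condition \eqref{eq:top} holds, since its left side lies between $s$ and $s/\pi_0$. Outside an event of probability at most $1/(\eta^2M)+o(1)$, the level $\hat w$ equals $\kappa\eta$ or $1+\kappa\eta$. It takes the larger value when $m(1-\max_iu_i)>\log(1/p)$, which has probability $p+o(1)$, and then every hypothesis is rejected. At the smaller value, \eqref{eq:Q} applies. Thus
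\[
\Pi\ge p+(1-p)\beta_K-1/(\eta^2M)-o(1).
\]
Let $M\to\infty$ and $p\uparrow q(\alpha)$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:tail}}

For a set $I$ of hypotheses, let $E_I$ be the set of vectors $\vec u_I$ for which some member of $I$ is rejected when all other $p$-values equal a sufficiently small $a>0$. Let the nulls in $I$ be true, and send the other means to $-\infty$. Validity and weak monotonicity give $\PP(\vec u_I\in E_I)\le\alpha$. If all $p$-values are positive and a member of $I$ is rejected, then $\vec u_I\in E_I$. This proves the first claim.

Now split the true nulls into groups $I_1,\dots,I_n$, by independent uniform assignments. Given data with $V\ge n$, every group contains a false rejection with probability at least $n!/n^n$. In that case all the events $\{\vec u_{I_j}\in E_{I_j}\}$ occur. Given the split, these events are independent, and each has probability at most $\alpha$. Hence $\PP(V\ge n)\,n!/n^n\le\alpha^n$. \hfill$\square$

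\subsection*{Proof of Theorem \ref{thm:FWER}}

By Proposition~\ref{prop:tail} we may take $\mathcal G=\Gd$. The density of $G$ is $\exp\{\theta_0\Phi^{-1}(t)-\theta_0^2/2\}$, and $\Phi^{-1}(st)-\Phi^{-1}(t)\to0$ as $t\downarrow0$ for fixed $s>0$. By l'H\^opital's rule,
\begin{equation}\label{eq:rv}
\frac{F(st)}{F(t)}\to s,\qquad\frac{1-F(1-st)}{1-F(1-t)}\to s,\qquad\frac{F(t)}{\pi_1G(t)}\to1 .
\end{equation}
In particular $m\to\infty$ and \eqref{eq:top} holds. Put $a_K=KF(1/m)$. By concavity $m\le K$, so $a_K\ge mF(1/m)\to\infty$. Since $a_K\sim K\pi_1G(1/m)$, we must show that the optimal value of $\E(R-V)/a_K$ tends to $c(\alpha)$.

\medskip\noindent\emph{The bounds \eqref{eq:cbounds}.} The function $w(s)=\alpha s/(1-\alpha)$ meets every constraint with equality, which gives the lower bound. For the upper bound, let $W=w(S)$ with $w\in\mathcal W_{\rm FWER}$, and put $h_n(t)=\{e^{-t}\PP(W>t)\}^{1/n}$. By \eqref{eq:ph}, the constraint at $x=1/n$ reads $\int_0^\infty h_n\le n\alpha$. As $h_n$ is nonincreasing, $th_n(t)\le\int_0^th_n$, and so $\int_0^\infty nt^{n-1}h_n(t)^n\,dt\le(n\alpha)^n$. Expanding $e^t$,
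\[
\E W=\sum_{n\ge1}\frac1{n!}\int_0^\infty nt^{n-1}e^{-t}\PP(W>t)\,dt\le\sum_{n\ge1}\frac{(n\alpha)^n}{n!}<\infty .
\]

\noindent\emph{Lower bound.} By \eqref{eq:rv}, the number of non-null $p$-values below $s/m$, divided by $a_K$, tends to $s$ in probability. The convergence is uniform over bounded $s$, by monotonicity. For bounded $w\in\mathcal W_{\rm FWER}$, Proposition~\ref{prop:valid} therefore gives valid procedures with
\[
\liminf\E(R-V)/a_K\ge\kappa\,\E w(S)-\bar w/(\eta^2M).
\]
Let $M\to\infty$ and $\eta\to0$. Truncation preserves $\mathcal W_{\rm FWER}$, so the bounded members have the same supremum $c(\alpha)$.

The same argument and Fatou's lemma give the power bound for \eqref{eq:simple}. Its FWER is largest when the non-null $p$-values are zero. The smallest null $p$-value and one minus the largest are then two uniform spacings. Their ratio is distributed as the ratio of two independent standard exponential variables, and is at most $\alpha/(1-\alpha)$ with probability exactly $\alpha$.

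\medskip\noindent\emph{Upper bound: a nearby model with true nulls.} Fix $\gamma\in(0,1)$. Let $f^*=\max(f,\gamma m/K)/c_K$, where $c_K\ge1$ is the normalizing constant. For fixed $s>0$ and large $K$, \eqref{eq:top} gives
\[
f(1-s/m)\ge(m/s)\{1-F(1-s/m)\}\ge\gamma m/K .
\]
So the maximum changes $f$ only on $[1-s/m,1]$, and $c_K\le1+s/K$. Hence $c_K^K\to1$, and $F^*=F/c_K$ on $[0,1/2]$. The density $f^*$ is the marginal density of a two-group model with $\pi_0^*=\gamma m/(Kc_K)$. Since $f\le c_Kf^*$, every procedure satisfies
\begin{equation}\label{eq:star}
\E(R-V)\le\E R\le(1+o(1))\,\E^*R .
\end{equation}

\noindent\emph{Upper bound: uniform integrability.} Take any sequence of valid weakly monotone procedures, and work in the starred model. For $t>1/m$ we have $f^*(t)\le mF^*(1/m)$, so $\pi_0^*/f^*(t)\ge\gamma/a_K$. With $\Lambda=\E^*(V\mid\vec u)$, it follows that
\[
R\le\#\{i:u_i\le1/m\}+a_K\Lambda/\gamma .
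\]
The count is binomial with mean at most $a_K$. By Proposition~\ref{prop:tail}, $\PP^*(V\ge n)\le(e\alpha)^n$, so $\E^*\Lambda^2\le\E^*V^2$ is bounded. Thus $R/a_K$ is bounded in $L^2$. Pass to a subsequence on which $\E^*R/a_K$ tends to its upper limit and $R/a_K\to W$ in distribution. That upper limit equals $\E W$.

\medskip\noindent\emph{Upper bound: the limit is feasible.} By \eqref{eq:rv}, $K\pi_0^*(F^*)^{-1}(sa_K/K)\to\gamma s$, uniformly over bounded $s\ge0$. Apply \eqref{eq:mainFWER} in the starred model. Since $N/a_K\to0$, the indicator does not affect the limit, and
\[
\E^x\big[1-e^{-x\gamma(1-\epsilon)W}\big]\le\alpha+\epsilon\qquad\text{for all }x,\epsilon\in(0,1).
\]
Let $\epsilon\to0$, and extend to $x=1$ by continuity. By \eqref{eq:ph}, $\gamma W$ is distributed as $w(S)$ for some $w\in\mathcal W_{\rm FWER}$. So $\E W\le c(\alpha)/\gamma$. Use \eqref{eq:star} and let $\gamma\uparrow1$. \hfill$\square$

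\subsection*{Proof of Proposition \ref{prop:all}}

For an integer $k$, let $\omega$ be the fractional part of $k\sum_iu_i$, and let $u_i'=\lceil ku_i\rceil/k$. If at least one null is true, $\omega$ is uniform and independent of $\vec u'$. The rule that rejects everything when $\omega\le\alpha$ thus controls the FWER. Since $\sum_iu_i$ has a density, the power of this rule tends to $\alpha$ as $k\to\infty$.

For the FDR, \eqref{eq:lowFDR} with $J$ empty gives $\E[z(T)\I\{R\ge N\}]\le\alpha+3\delta$ for every valid procedure. Using this in place of \eqref{eq:mainFDR} in the proofs of Theorems~\ref{thm:FDR} and \ref{thm:sparse} gives the two upper bounds.

For the lower bounds, replace $w(m(1-\max_iu_i))$ in \eqref{eq:level} by a bounded variable $Z$, independent of the data, with $\E Z\le\alpha$. Averaging \eqref{eq:loo} over $Z$ gives the bound for the constant function $w=\E Z$, so this randomized procedure is valid for large $M$ and $m$. In the fixed model, take $Z$ to attain $\bar\psi(\alpha)$. In the sparse model, take $Z=\eta+(1+3\eta)B$, where $B$ is Bernoulli($p$) with $p<\alpha$ and $\eta$ is small. The power is computed as in the two earlier proofs.

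To remove the randomization, generate $Z$ from $\omega$ and apply the procedure to $\vec u'$. For a fixed value of $Z$, rounding up keeps $R$ nonincreasing, and rejection of $i$ still implies $u_i\le R\hat w(\vec u)/m$. So \eqref{eq:loo} still holds. In each configuration with a true null, the expected number of true discoveries tends to that of the randomized procedure as $k\to\infty$, because the rejection regions have null boundaries. The remaining configuration contributes at most $\pi_1^{K-1}\to0$ to the power. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:cost}}

We call $Z$ feasible if it satisfies \eqref{eq:char}. Note that $xp^x$ is nondecreasing on $(0,1]$ when $p\ge1/e$.

\medskip\noindent\emph{(a).} One direction follows from $\Psi\le\bar\psi$. Suppose that $\bar\psi(\alpha)>\psi(\alpha)$. The function $\psi$ is increasing and differentiable at $\alpha$, and it cannot lie below its tangent there. So some $y\in[0,\pi_0]$ has
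\[
\Delta:=\psi(y)-\psi(\alpha)-\psi'(\alpha)(y-\alpha)>0 .
\]
Let $Z=y$ with probability $p$, and $Z=a:=(\alpha-py)/(1-p)$ otherwise. Then $\E Z=\alpha$ and $\E\psi(Z)=\psi(\alpha)+p\Delta+o(p)$. It remains to check feasibility for small $p$.

If $y<\alpha$, then $x\E^xZ=xy+(a-y)x(1-p)^x$ is nondecreasing in $x$, and so is at most $\alpha$. If $y>\alpha$, the constraint reads
\[
(y-a)(xp^x-p)\le(1-x)a .
\]
For $x\le1/2$ it holds for small $p$ because $xp^x\le1/\{e\log(1/p)\}$. For $x\ge1/2$ it holds for small $p$ because $xp^x-p\le(1-x)p^{1/2}\log(1/p)$. Finally, for $\alpha\le z_*$ we have $\bar\psi(\alpha)=\alpha\psi(z_*)/z_*$, which exceeds $\psi(\alpha)$ when $\alpha<z_*$.

\medskip\noindent\emph{(b).} Let $p=\alpha/z_*\le1$. The variable equal to $z_*$ with probability $p$, and to $0$ otherwise, attains $\bar\psi(\alpha)$. It is feasible when $p\ge1/e$.

Now let $p<1/e$. Any $Z$ that attains $\bar\psi(\alpha)$ has $\E Z=\alpha$ and takes values in $\{0\}\cup[z_*,\pi_0]$. So $\PP(Z>y)\le p$ for all $y\ge0$. At $x=1/\log(1/p)<1$,
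\[
x\,\E^xZ\ge xp^{x-1}\,\E Z=xe^{1/x-1}\alpha>\alpha .
\]
Thus $Z$ is not feasible. As the maximum defining $\Psi(\alpha)$ is attained, $\Psi(\alpha)<\bar\psi(\alpha)$.

\medskip\noindent\emph{(c).} Fix $y\in[\alpha,\pi_0)$. At $t=z^{-1}(y)$, the ratio $G(t)/t$ is a constant greater than one that does not depend on $\theta_0$. Since $G_{\theta_0}(t)\to t$ uniformly, $\psi(y)=G(t)\to0$.

A feasible $Z$ has $xy\,\PP(Z>y)^x\le\alpha$ for all $x$, so $\PP(Z>y)\le q(\alpha/y)$. The variable equal to $\pi_0$ with probability $q(\alpha/\pi_0)$, and to $0$ otherwise, is feasible. Hence
\[
q(\alpha/\pi_0)\le\Psi(\alpha)\le\psi(y)+q(\alpha/y).
\]
In the same way, Markov's inequality gives $\alpha/\pi_0\le\bar\psi(\alpha)\le\psi(y)+\alpha/y$. Let $\theta_0\uparrow0$ and then $y\uparrow\pi_0$. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
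\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.
\item Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
\item Bollob\'as, B. and Thomason, A. (1987). Threshold functions. \emph{Combinatorica} 7, 35--38.
\item Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.
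\item Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. \emph{Ann. Statist.} 37, 596--618.
\item Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{J. R. Stat. Soc. B} 71, 1031--1048.
\item Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. \emph{J. Amer. Math. Soc.} 12, 1017--1054.
\item Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
\item Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{J. R. Stat. Soc. B} 64, 499--517.
\item Hatami, H. (2012). A structure theorem for Boolean functions with small total influences. \emph{Ann. of Math.} 176, 509--533. arXiv:1008.1021.
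\item Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. \emph{Biometrics} 79, 1908--1919.
\item Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\item Karmakar, R., Heller, R. and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.
\item Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. \emph{Ann. Statist.} 33, 1084--1108.
\item Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.
\item Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. \emph{J. R. Stat. Soc. B} 84, 1105--1128. arXiv:1804.10256.
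\item Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64, 479--498.
\item Wang, S. (1995). Insurance pricing and increased limits ratemaking by proportional hazards transforms. \emph{Insurance Math. Econom.} 17, 43--54.
\end{list}

\end{document}
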